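# Where Ridges End: Loss and Depth Lower Bounds for Small-Step Ridge Rider

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge Rider (RR) looks for diverse minima by following eigenvectors of the Hessian away from a saddle and branching whenever a ride ends. Its guarantees are local and leave open where the resulting tree can go. We determine the whole tree, in the limit of small steps, for rank-one factorization of a positive semidefinite matrix with distinct eigenvalues, from a generic start near the saddle. Gradient flow solves every such problem. Ridges lead to a minimizer if and only if the condition number is below 3, and the shortest route then takes exactly $d$ rides in dimension $d$. If the matrix is singular, or if rides stop when the curvature turns positive, then asymptotically at least a quarter of the initial excess loss remains at every depth. This constant is sharp. For evenly spaced eigenvalues in high dimension and a suitable random start, the floor and a linear depth bound also hold for finite steps obeying the step-size condition of the original descent theorem. Finally, we construct a smooth loss with arbitrarily many minima, each found by randomly started gradient flow, on which the leaves of the small-step tree lead only to the two worst.

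## 1 Introduction

Non-convex learning problems often have many solutions, and gradient descent tends to return the same few. Parker-Holder et al. [1] proposed Ridge Rider (RR) as a way to find the others. RR starts at or near a saddle and follows an eigenvector of the Hessian with negative eigenvalue, updating it along the way. When this *ridge* stops being useful, RR branches over the negative-curvature eigenvectors at the new point. Optimization becomes a search over a tree, whose nodes are named by *fingerprints*, the lists of ridges taken.

The theory in [1] concerns a few small steps: they reduce the loss, and the eigenvector can be tracked across them. Can this be extended to a guarantee for the tree? One ridge may end badly, but one might hope that some branch reaches a minimum, at least on an easy problem.

Consider approximating $A=\operatorname{diag}(1,0)$ by $\theta\theta^\top$. The origin is a saddle, the minimizers are $(\pm1,0)$, and the horizontal axis is a ridge joining them. Now move the start slightly off the axes. The ridge through the new point is a thin ellipse with foci $(\pm2^{-1/2},0)$. It runs beside the axis and turns back around a focus, with a quarter of the excess loss still to go. Branching does not help.

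Our main contribution is an exact solution of RR on this problem in every dimension, and the lower bounds that follow from it. For vanishing steps and a generic start, we obtain sharp bounds on the attainable loss and the length of a successful fingerprint, and we show that the leaves lose the diversity of the early branches. These results hold for every search order and every stopping rule that keeps the loss from rising. We then prove versions for finite steps. In particular, the hypotheses of the descent theorem in [1] cannot yield a convergence theorem, even for the best branch of the tree.

Section 2 defines rides and the factorization problem. Section 3 states the bounds, together with weaker obstructions for general losses. Section 4 applies them to three examples. Related work and proofs are in the Appendix.

## 2 Background

Let $\mathcal L:\mathbb R^d\to\mathbb R$ be smooth, with gradient $g$, Hessian $\mathcal H$ and Hessian eigenvalues $\lambda_1\le\dots\le\lambda_d$. We orient eigenvectors in the direction of motion.

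**Continuous Rides.** We model vanishing step sizes as follows. A *ride* is a unit-speed $C^1$ curve $\theta(s)$ on a compact interval of positive length such that

- $\mathcal H(\theta(s))\theta'(s)=\lambda(s)\theta'(s)$;
- $\lambda<0$ at the starting point;
- $\mathcal L(\theta(s))$ is non-increasing.

A ride is *negative* if $\lambda\le0$ throughout. Both versions matter, since [1] considers stopping on the loss and on the sign of the curvature. A *continuous run* of *depth* $K$ is a concatenation of $K$ rides. Its endpoint is a *leaf* if no ride starts there. Runs contain no gradient steps.

**Discrete Rides.** A *discrete ride* is a finite sequence of steps $\theta_{t+1}=\theta_t+\alpha_te_t$ with $\alpha_t>0$, where $e_t$ is a unit eigenvector for $\lambda_i(\theta_t)$ and the index $i$ is fixed. We require that $\lambda_i<0$ at the first step, that consecutive directions have positive inner product, and that $\langle g(\theta_t),e_t\rangle<0$, with equality allowed at the first step. A *discrete run* is a concatenation of discrete rides.

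The descent theorem [1, Theorem 1] assumes

$$
\gamma_t:=-\frac{\langle g(\theta_t),e_t\rangle}{|g(\theta_t)|}>0,\qquad \alpha_t\le\frac{\Delta_t\gamma_t^2}{16\beta}.\tag{1}
$$

Here $\beta$ is a Lipschitz constant for $\mathcal H$, and $\Delta_t$ is the distance from $\lambda_i(\theta_t)$ to the other eigenvalues. Under (1), a step changes the Hessian by at most $\Delta_t/16$. The component of $e_t$ orthogonal to the new $i$-th eigenvector therefore has norm at most $1/15$. So the greatest-overlap update of [1] does keep the index fixed.

**Rank-One Factorization.** Let $d\ge2$, and let $A$ be positive semidefinite with distinct eigenvalues. After rotating and scaling,

$$
A=\operatorname{diag}(a_1,\dots,a_d),\qquad 1=a_1>\dots>a_d\ge0,\qquad \mathcal L(\theta)=\tfrac14\|\theta\theta^\top-A\|_F^2 .
$$

Write $\theta=(x_1,\dots,x_d)$, $r=|\theta|^2$ and $h=\max_{i<d}(a_i-a_{i+1})$, and set $a_{d+1}=-\infty$. The origin is a critical point with negative curvature, and the minimizers are $\pm v$ with $v=(1,0,\dots,0)$. The fraction of excess loss that remains is

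$$
\mathcal E(\theta)=\frac{\mathcal L(\theta)-\min\mathcal L}{\mathcal L(0)-\min\mathcal L}=1-2\theta^\top A\theta+r^2\ \ge\ (1-r)^2,\tag{2}
$$

with equality on the first axis.

A start $\theta_0$ is *generic* if none of its coordinates is zero. We write $r_0=|\theta_0|^2$. From any generic start, gradient flow is

$$\theta(t)=e^{At}\theta_0\Big(1+2\int_0^t|e^{As}\theta_0|^2\,ds\Big)^{-1/2},$$

which converges to a minimizer.

## 3 Method

Lemma 1 and Theorems 1–4 concern the factorization loss. Put $M=A-2\theta\theta^\top$, with eigenvalues $z_1\ge\dots\ge z_d$. Differentiation, rank-one interlacing and the trace give

$$
\mathcal H=rI-M,\qquad g=-(rI+M)\theta,\qquad a_{j+1}\le z_j\le a_j,\qquad 2r=\sum_j(a_j-z_j).\tag{3}
$$

The $z_j$ are Jacobi's elliptic coordinates of $\sqrt2\,\theta$. In these coordinates RR is coordinate descent.

**Lemma 1.** *Along every continuous run from a generic start, the $z_j$ are distinct and $z_j<a_j$. Each ride has a fixed index $i$. It replaces $(r,z_i)$ by $(r+t,\ z_i-2t)$ for some $t>0$, and leaves the other $z_j$ unchanged. At any point of the run, a ride with given $i$ and $t>0$ exists if and only if*

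$$
z_i>r\qquad\text{and}\qquad t\le\min\{(z_i-a_{i+1})/2,\ r+z_i\}.
$$

*It is negative if and only if also $t\le(z_i-r)/3$.*

So a ride with $i<d$ can cross only one gap in the spectrum of $A$. Call a ride *complete* if $t$ is as large as permitted. A run of complete rides uses each index at most once, and so reaches a leaf within $d$ rides. The proof of the lemma is in Appendix B.1.

**The Loss Floor:** The first bound holds however deep the tree is grown.

**Theorem 1.** *Let $\theta_0$ be generic with $r_0<1/2$, and put $R=(1+3a_d)/2+r_0$.*

*(a) Every continuous run stays in $\{r\le R\}$. Hence $\mathcal E\ge(1-R)^2$ along the run if $R\le1$.*

*(b) Every continuous run of $K$ negative rides satisfies*

$$
\mathcal E\ \ge\ \left(\frac{1-r_0}{2-2^{-K}}\right)^2 .
$$

*As $\theta_0\to0$, both bounds are sharp over the choice of $A$: (a) for each value $a_d<1/3$, and (b) for each $K$.*

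As the start approaches the saddle, one negative ride leaves at least $4/9$ of the excess loss, two leave at least $16/49$, and any number leave at least $1/4$. For singular $A$, riding on into positive curvature does not lower the floor of $1/4$.

**The Depth of the Tree:** Even the progress that is possible can require long fingerprints.

**Theorem 2.** *Let $\theta_0$ be generic with $r_0<1/2$.*

*(a) A continuous run of depth $K$ satisfies $r\le r_0+Kh/2+2a_d$.*

*(b) If $a_d\le1/3$, no continuous run reaches a minimizer.*

*(c) If $a_d>1/3$ and $r_0<(3a_d-1)/6$, some continuous run reaches a minimizer, and the least depth of such a run is exactly $d$. Moreover, every ordering of $1,\dots,d-1$ is the fingerprint of a run of complete rides.*

In case (c), breadth-first search over all complete rides generates at least $(d-1)!$ fingerprints before it finds a minimizer.

**The Leaves:** RR is meant to continue until it enters a locally convex region, with different branches arriving at different solutions. Both expectations can fail.

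**Theorem 3.** *In the setting of Theorem 1, suppose $a_2>R$. Then the Hessian has a negative eigenvalue at every point of every continuous run. At every leaf, $x_1\ne0$, and $x_j=0$ for all $j\ge2$ with $a_j>R$.*

A branch that begins along the second principal direction therefore ends with no component in that direction. Theorems 1–3 are proved in Appendix B.2.

**Finite Steps:** A finite step leaves the ridge, and these errors could add up to useful progress. The next theorem limits that progress. Its first two parts allow any start, including the exact saddle.

**Theorem 4.** *Let $a_d=0$, and let $\theta_0,\dots,\theta_T$ be a discrete run of depth $K$. Put $\rho=|\theta_0|$, $\alpha=\max_t\alpha_t$ and $V=\sum_{t<T}\alpha_t^2$.*

*(a) If $\rho^2+V\le1/2$, then*

$$|\theta_T|\le2^{-1/2}+\sqrt{\rho^2+V}.$$

*This also holds for any $a_d\ge0$ and any sequence of steps along negative-curvature unit eigenvectors with $\langle g(\theta_t),e_t\rangle\le0$, whatever their indices.*

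*(b) We have $V\le4K\alpha|\theta_T|$ and $|\theta_T|\le\sqrt{\rho^2+Kh}+6K\alpha$.*

*(c) Suppose $0<\rho\le1/4$ and $\theta_0^\top(A+\frac12\rho^2I)^{-1}\theta_0\le1/4$. Suppose also that every step satisfies $\alpha_t\le\epsilon\gamma_t$, where $\epsilon\le2^{-12}\rho^3$. Then, however large $T$ and $K$ are,*

$$|\theta_T|\le2^{-1/2}+\sqrt{\rho^2+4\epsilon/\rho^3}.$$

By (a) and (b), going from $|\theta_0|\le0.1$ to $|\theta_T|\ge0.9$ with $\alpha\le1$ takes $\Omega(\alpha^{-2})$ steps and $\Omega(\alpha^{-1})$ rides. Part (c) treats steps that shrink with the alignment, as in (1). The proof is in Appendix B.3.

**General Losses:** Some obstructions do not depend on the factorization structure.

**Theorem 5.**

*(a) For any smooth loss, $|g|$ is non-decreasing along every continuous run of negative rides. Such a run meets no critical point after its start.*

*(b) Suppose $\mathcal H$ is $\beta$-Lipschitz and $\mathcal L$ is invariant under translations along some nonzero vector. Then $|g|$ strictly increases at every step of every discrete run that satisfies (1).*

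*(c) Let the outputs $f_\theta$ of a model on a finite dataset be smooth for $\theta\neq0$ and positively homogeneous of degree $D\ge2$. Consider continuous runs of negative rides along which $|\theta|$ does not decrease. As $\theta_0\to0$, the squared loss $\frac12|f_\theta-y|^2$ stays above $\mathcal L(0)/(2D-1)^2-o(1)$. For cross-entropy with $C$ classes, the mean entropy of the predictions stays above $(\log C)/D-o(1)$.*

The invariance in (b) holds for unregularized tabular softmax policies and for unregularized softmax classifiers with output biases. For these models, condition (1) forces the gradient norm to grow. The proof is in Appendix B.4.

## 4 Examples

**Evenly Spaced Eigenvalues.** Let $a_j=(d-j)/(d-1)$, so that $h=1/(d-1)$. Take $\beta=6$, the Lipschitz constant of $\mathcal H$ on the unit ball.

**Corollary 1.** *Draw $\theta_0$ uniformly from the sphere of radius $\rho$, where $\rho\to0$ and $d\rho^3\to\infty$ as $d\to\infty$. With probability $1-o(1)$, all discrete runs satisfying (1) have $\mathcal E\ge1/4-o(1)$, whatever their length and depth. Those of depth $o(d)$ have $\mathcal E\ge1-o(1)$.*

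*Proof.* Every ride has index $i<d$, because $\lambda_d=r-z_d\ge0$. For $d\ge3$, interlacing gives $\Delta_t\le2h$, so $\alpha_t\le\epsilon\gamma_t$ with $\epsilon=h/48$. Comparing a sum with an integral gives

$$
\mathbb E\,\theta_0^\top(A+\tfrac12\rho^2I)^{-1}\theta_0\le 2/d+\rho^2\log(1+2/\rho^2)\to0 .
$$

By Markov's inequality, Theorem 4(c) applies with probability $1-o(1)$. The claims follow from parts (c) and (b) of that theorem, together with (2). ∎

**Starting at an Exact Saddle.** Let $a_d=0$, and let $\theta_0$ be generic and small. The tilted loss $\mathcal L(\theta)-\langle g(\theta_0),\theta\rangle$ has a strict saddle exactly at $\theta_0$, and its global minimizers tend to $\{\pm v\}$ as $\theta_0\to0$. Its continuous runs from $\theta_0$ still satisfy $r\le1/2+r_0$.

Indeed, the tilt does not change the Hessian. Initially $z_d<0$, while the other $z_j$ are always nonnegative. Each ride starts on a positive eigenvalue of $M$, so by continuity it cannot pass to $z_d$ while $z_d<0$. Equation (5) below then keeps $z_d$ constant, and (7) gives the bound.

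**Many Minima, Two Outcomes.** On the factorization loss, gradient flow from a leaf finishes the job. On other losses it can miss almost every solution.

**Theorem 6.** *For every $N\ge2$ and $0<\rho\le1/4$, there is a smooth coercive loss on $\mathbb R^3$ with a strict saddle at $0$ and with $2N$ nondegenerate local minima such that the following hold.*

*(a) Gradient flow from a uniform point on $\{|\theta|=\rho\}$ converges to each of these minima with probability at least $0.99/(2N)$.*

*(b) For almost every start on that sphere, gradient flow from every leaf of every continuous run converges to $v$ or $-v$. These two minima have strictly higher loss than the other $2N-2$.*

Part (b) concerns handing over to gradient flow at the leaves, since a hand-over at the root would just be gradient flow itself. The construction is in Appendix B.5.

## 5 Discussion

The local guarantees for RR do not extend to its search tree, even on a problem with no spurious minima. The obstruction comes from tracking the eigenvector faithfully. For fixed $A$, the straight line along the initial lowest eigenvector, which is the Fixed-EV ablation of [1], passes within $O(|\theta_0|)$ of a minimizer.

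Our results do not contradict the experiments in [1]. A large step can jump across a narrow eigenvalue gap and change index. If the sign of the curvature is not tested either, our lower bounds do not apply. They also do not cover inexact eigenvectors, although inequality (10) shows how much error a negative-curvature step needs in order to reduce the gradient norm. A general convergence theory for RR must use such effects, or additional moves such as gradient steps. We do not know whether a constant floor holds for higher-rank factorization without the norm assumption in Theorem 5(c).

## Broader Impact

This work is theoretical. Its practical message is that exhausting a tree of ridges does not certify that the good solutions of a learning problem have been found.

# Appendix

## A Related Work

RR was introduced in [1], with guarantees for local descent and eigenvector tracking. Lorraine et al. [2] extend the branching search to differentiable games and evaluate it empirically. We know of no earlier lower bound on the loss or depth of the whole RR tree.

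The closest negative result we know is due to Levitt and Ortner [3]. They show that saddle-search methods driven by the lowest Hessian eigenvector can be trapped near eigenvalue crossings. Those methods reflect the gradient and do not branch. Subag [4] obtains positive results for spin glasses by choosing a fresh near-extremal Hessian direction at each step. Arjevani [5] studies curves leaving a critical point on which the gradient is radial, and these are generally not ridges. The benign landscape of matrix factorization is well known [6, 7].

The geometry behind Lemma 1 is classical, and we do not claim it. Interlacing and formula (4) are standard for rank-one updates [8], and their link to confocal quadrics is discussed in [9]. Ridges are also the integral curves of the characteristic fields of the conservation law $\partial_t\theta+\partial_x\nabla\mathcal L(\theta)=0$. For our loss, the $z_j$ are its Riemann invariants. Systems of this type appear in nonlinear elasticity [10] and as dispersionless coupled KdV equations [11]. Our contribution is the description of the RR tree, the resulting sharp bounds, and the control of finite steps.

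## B Theoretical Results

### B.1 Ridges are coordinate lines

*Proof of Lemma 1.* The matrix determinant lemma gives

$$\det(wI-M)=\prod_k(w-a_k)+2\sum_jx_j^2\prod_{k\ne j}(w-a_k).$$

Setting $w=a_j$ yields

$$
x_j^2=\frac{\prod_k(a_j-z_k)}{2\prod_{k\ne j}(a_j-a_k)} .\tag{4}
$$

So $x_j=0$ exactly when $a_j$ is an eigenvalue of $M$. In particular, interlacing is strict at a generic start.

Consider an initial part of a ride on which the spectrum is simple. By continuity its index $i$ is constant. Let $c=\langle\theta,\theta'\rangle$, and let $b_j$ be a unit eigenvector for $z_j$. Since $M'=-2(\theta'\theta^\top+\theta\theta'^\top)$, first-order perturbation of a simple eigenvalue gives

$$
z_j'=-4\langle b_j,\theta'\rangle\langle b_j,\theta\rangle=\begin{cases}-4c=-2r',&j=i,\\0,&j\ne i.\end{cases}\tag{5}
$$

By (3),

$$
\mathcal E'=4\langle g,\theta'\rangle=-4(r+z_i)c=\big((r+z_i)^2\big)' .\tag{6}
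$$

The ride starts with $\lambda_i=r-z_i<0$, so initially $r+z_i>0$. By (6), $|r+z_i|$ is non-increasing. Hence $r+z_i$ is non-increasing and stays nonnegative. Its derivative is $z_i'/2$, so $z_i$ is non-increasing too.

As long as no $z_j$ has increased since the start of the run,

$$z_{j+1}\le z_{j+1}(\theta_0)<a_{j+1}\le z_j .$$

The gaps are thus bounded below by a positive constant, and the argument extends over the entire run. We have $t>0$, because otherwise (4) would make the curve constant. The two upper bounds on $t$ express $z_i\ge a_{i+1}$ and $r+z_i\ge0$ at the end of the ride. Along the ride, $\lambda_i$ increases monotonically by $3t$, which gives the criterion for a negative ride.

Conversely, suppose $i$ and $t$ satisfy the stated conditions. Then $a_{i+1}<z_i<a_i$. As $\zeta$ decreases from $z_i$ to $z_i-2t$, define

$$
x_j(\zeta)=x_j\sqrt{\frac{a_j-\zeta}{a_j-z_i}} .
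$$

A monic polynomial of degree $d$ is determined by its values at $a_1,\dots,a_d$. So by (4), the spectrum of $M$ at $\theta(\zeta)$ is the old one with $z_i$ replaced by $\zeta$. For $\zeta>a_{i+1}$, the corresponding eigenvector is parallel to

$$(A-\zeta I)^{-1}\theta(\zeta)=-2\,d\theta/d\zeta\neq0.$$

If the curve ends at $\zeta=a_{i+1}$, use the parameter $\sqrt{\zeta-a_{i+1}}$. The curve is smooth and regular in this parameter, since $x_{i+1}\ne0$ at its start by (4). The loss decreases by (6). Parametrizing by arc length gives the required ride. ∎

### B.2 The continuous tree

Summing the interlacing inequalities in (3) over $j<d$ gives, at every point,

$$
2r\le1-z_d .\tag{7}
$$

Weyl's inequality gives $z_d(\theta_0)\ge a_d-2r_0$. A ride with index $d$ starts with $r<z_d\le a_d$ and has $t\le r+z_d$. It therefore ends with a last coordinate of at least $-z_d-2r>-3a_d$. So throughout any run,

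$$
z_d\ge a_d-2r_0\qquad\text{or}\qquad z_d>-3a_d .\tag{8}
$$

*Proof of Theorem 1.* Part (a) follows from (7), (8) and (2).

For (b), let $r_k$ be the value of $r$ after $k$ rides. During ride $k$, the moving coordinate sweeps an interval of length $2(r_k-r_{k-1})$. The ride is negative, so this interval lies in $[r_k,1]$. By interlacing and monotonicity, the intervals of different rides have disjoint interiors. Those of rides $k,\dots,K$ all lie in $[r_k,1]$, and hence

$$2(r_K-r_{k-1})\le1-r_k .$$

With $\eta=1-2r_K$, this reads $r_k+\eta\le2(r_{k-1}+\eta)$. Iterating gives $1-r_K\le2^K(r_0+1-2r_K)$, that is,

$$1-r_K\ge\frac{1-r_0}{2-2^{-K}} .$$

Now apply (2).

For sharpness, note that the lengths $t$ of complete rides depend continuously on $(r,z)$. We may therefore compute in the limit $\theta_0\to0$, where $r=0$ and $z_j=a_j$, provided every starting condition holds strictly.

For (a) with $a_d=0$, take $A=\operatorname{diag}(1,0)$. One complete ride ends on the first axis with $r=1/2$. For $a_d=a\in(0,1/3)$, take $A=\operatorname{diag}(1,b,a)$ with $a<b<3a$. Complete rides with indices $2,3,1$ bring $r$ successively to $(b-a)/2$, $b$ and $(1+b)/2$. The second and third can start because $(b-a)/2<a$ and $b<1$. At the end $z=(b,a,-b)$, so $\theta$ is on the first axis by (4), and $\mathcal E=(1-b)^2/4$. Let $b\uparrow3a$.

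For (b), take $d=K+1$, $\eta=1/(2^{K+1}-1)$ and $a_{d-k}=(2^{k+1}-1)\eta$ for $0\le k\le K$. Take the longest negative rides with indices $d-1,\dots,1$. By induction, ride $k$ has $t=2^{k-1}\eta$ and ends with

$$r=z_{d-k}=a_{d-k+1}=(2^k-1)\eta.$$

The final point is on the first axis, and $1-r=1/(2-2^{-K})$. ∎

*Proof of Theorem 2.* A ride with index $i<d$ adds at most $h/2$ to $r$. All rides with index $d$ together add at most $(a_d+3a_d)/2$. This proves (a).

At a minimizer, $z=(a_2,\dots,a_d,-1)$. If $a_d\le1/3$, then (8) gives $z_d>-1$. This proves (b).

For (c), observe that until index $d$ is used, every $j$ satisfies

$$r\le(1-a_d)/2+r_0<a_d-2r_0\le z_j .$$

So the indices $1,\dots,d-1$ can be ridden completely in any order, followed by index $d$. At the end $z_j=a_{j+1}$ for $j<d$, and $z_d=-r$. Then (4) gives $x_2=\dots=x_d=0$, and (3) gives $r=1$. Conversely, all $d$ coordinates $z_j(\theta_0)$ differ from their values at a minimizer, and a ride changes only one of them. ∎

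*Proof of Theorem 3.* If $j\ge2$ and $a_j>R$, then $z_{j-1}\ge a_j>r$ throughout the run, so $\lambda_{j-1}<0$. By Lemma 1, a ride with index $j-1$ can start unless $z_{j-1}=a_j$. Equality therefore holds at a leaf, and (4) gives $x_j=0$. Also $z_1<a_1$, so $x_1\ne0$. ∎

### B.3 Finite steps

For $w>0$, define

$$\chi_w(\theta)=1-2\theta^\top(A+wI)^{-1}\theta.$$

Then $\chi_w(\theta)\ge0$ if and only if $M+wI\succeq0$. Two exact identities replace (5).

**Lemma 2.** *Let $Me=\zeta e$ with $|e|=1$ and $\zeta\ge0$. Put $c=\langle\theta,e\rangle$ and $\theta^+=\theta+\alpha e$. Then*

$$
\chi_w(\theta^+)=\Big(1-\frac{2\alpha c}{\zeta+w}\Big)^2\chi_w(\theta)-\frac{2\alpha^2}{\zeta+w}.\tag{9}
$$

*If $M(\theta^+)e^+=\zeta^+e^+$ and $\langle e,e^+\rangle\ne0$, then*

$$
\zeta-\zeta^+=2\alpha c+\frac{2\alpha\langle\theta^+,e^+\rangle}{\langle e,e^+\rangle}.
$$

*Proof.* Let $B=(A+wI)^{-1}$. From $Ae=\zeta e+2c\theta$ we get $e=(\zeta+w)Be+2cB\theta$. Taking inner products with $\theta$ and then with $e$ gives

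$$
\theta^\top Be=\frac{c\,\chi_w(\theta)}{\zeta+w},\qquad e^\top Be=\frac1{\zeta+w}-\frac{2c^2\chi_w(\theta)}{(\zeta+w)^2}.
$$

Substituting into $\chi_w(\theta^+)=\chi_w(\theta)-4\alpha\,\theta^\top Be-2\alpha^2e^\top Be$ proves (9). Next,

$$M(\theta^+)e=\zeta e+2c\theta-2(c+\alpha)\theta^+=(\zeta-2\alpha c)e-2\alpha\theta^+ .$$

The inner product with $e^+$ gives the second identity. ∎

*Proof of Theorem 4.* Let $\zeta_t$ be the eigenvalue of $M(\theta_t)$ for $e_t$, and put $c_t=\langle\theta_t,e_t\rangle$ and $r_t=|\theta_t|^2$. If $a_d=0$, then $\lambda_d\ge0$ everywhere, so each ride has index $i<d$ and $\zeta_t\ge0$. For negative-curvature steps, $\zeta_t>r_t\ge0$ directly. Since $\langle g(\theta_t),e_t\rangle=-(r_t+\zeta_t)c_t$, in both cases

$$
0\le\zeta_t\le1,\qquad c_t\ge0,\qquad r_{t+1}=r_t+2\alpha_tc_t+\alpha_t^2 .
$$

In particular, $|\theta_t|$ increases and $\alpha_t\le|\theta_{t+1}|$. Within a ride, $c_t>0$ after the first step.

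*Part (a).* Put $w=\sqrt{2(\rho^2+V)}\le1$. We show by induction that

$$\chi_w(\theta_t)\ge-\frac2w\Big(\rho^2+\sum_{s<t}\alpha_s^2\Big).$$

This holds for $t=0$. Whenever it holds, $\chi_w(\theta_t)\ge-w$. Since $A\preceq I$, this gives $2r_t/(1+w)\le1+w$, so

$$|\theta_t|\le(1+w)/\sqrt2\le\sqrt2 .$$

For $t<T$ we also have $\alpha_t\le w/\sqrt2$, and hence $0\le\alpha_tc_t\le w$. The squared factor in (9) therefore lies in $[0,1]$, which gives the inductive step. The bound $|\theta_T|\le(1+w)/\sqrt2$ is the claim.

*Part (b).* Consider one ride, with index $i$ and steps numbered $0,\dots,n-1$. By Lemma 2,

$$D_t:=\zeta_t-\zeta_{t+1}>s_t:=2\alpha_tc_t\ge0\qquad(0\le t\le n-2).$$

All $\zeta_t$ lie in $[a_{i+1},a_i]$. Bounding the last step separately gives

$$\sum_{t<n}2\alpha_tc_t\le h+2\alpha|\theta_n|.$$

We claim that the ride has length at most $4|\theta_n|$. Its first and last steps contribute at most $2|\theta_n|$. For $1\le t\le n-2$ we have $a_{i+1}<\zeta_t<a_i$, and the eigenvector equation shows that the step is

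$$x_j\longmapsto x_j\Big(1+\frac{s_t}{a_j-\zeta_t}\Big).$$

For $1\le t\le n-1$, define the following weighted norms, with $x_j$ evaluated at $\theta_t$:

$$
P_t^2=x_i^2+\sum_{j<i}\Big(\frac{a_i-\zeta_t}{a_j-\zeta_t}\Big)^2x_j^2,\qquad
Q_t^2=x_{i+1}^2+\sum_{j>i+1}\Big(\frac{\zeta_t-a_{i+1}}{\zeta_t-a_j}\Big)^2x_j^2 .
$$

Both $P_t$ and $Q_t$ are at most $|\theta_n|$. Fix $1\le t\le n-2$ and write $s=s_t$, $D=D_t$.

For $j\le i$, put $u=a_j-\zeta_t\ge\tau:=a_i-\zeta_t$. The step multiplies the $j$-th weighted coordinate by

$$\frac{u+s}{u+D}\cdot\frac{\tau+D}{\tau}\ \ge\ 1+\frac s\tau,$$

where the inequality is equivalent to $(u-\tau)(D-s)\ge0$. The projection of the step onto the coordinates $j\le i$ has norm $sP_t/\tau$, which is therefore at most $P_{t+1}-P_t$.

For $j>i$, put $u=\zeta_t-a_j\ge\sigma:=\zeta_t-a_{i+1}\ge D$. The multiplier is $1-s/\sigma$ for $j=i+1$. For larger $j$ it is

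$$0\le\frac{u-s}{u-D}\cdot\frac{\sigma-D}{\sigma}\ \le\ 1-\frac s\sigma .$$

The projection of the step onto these coordinates has norm $sQ_t/\sigma\le Q_t-Q_{t+1}$.

Thus $\alpha_t\le(P_{t+1}-P_t)+(Q_t-Q_{t+1})$. The sum telescopes to at most $2|\theta_n|$, proving the claim.

Summing over the $K$ rides gives $V\le4K\alpha|\theta_T|$ and

$$|\theta_T|^2=\rho^2+\sum_t2\alpha_tc_t+V\le\rho^2+Kh+6K\alpha|\theta_T| .$$

Solving this quadratic inequality proves (b).

*Part (c).* We show by induction that

$$|\theta_t|\le1\qquad\text{and}\qquad\chi_{r_t/2}(\theta_t)\ge0 .$$

Both hold at $t=0$ by assumption. Suppose they hold for all $t<n$, and put $V_n=\sum_{t<n}\alpha_t^2$.

For $t<n$ we have $r_tI+M(\theta_t)\succeq\frac12r_tI$. By (3), $|g(\theta_t)|\ge|\theta_t|^3/2\ge\rho^3/2$. Hence

$$
\alpha_t\le\epsilon\,\frac{(r_t+\zeta_t)c_t}{|g(\theta_t)|}\le\frac{4\epsilon c_t}{\rho^3},\qquad
V_n\le\frac{4\epsilon}{\rho^3}\sum_{t<n}\alpha_tc_t\le\frac{2\epsilon}{\rho^3}\,r_n .
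$$

Since $\alpha_t\le\epsilon$, we have $r_n\le(1+\epsilon)^2\le2$. So $V_n\le4\epsilon/\rho^3\le2^{-10}$, and part (a) gives

$$|\theta_n|\le2^{-1/2}+\sqrt{\rho^2+4\epsilon/\rho^3}<1 .$$

It remains to check the second condition at time $n$. Put $w=r_n/2$ and $y_t=2\alpha_tc_t/(\zeta_t+w)$. Then

$$\sum_{t<n}y_t\le2,\qquad 0\le y_t\le4\epsilon/\rho\le1/2.$$

Since $1-y\ge4^{-y}$ on $[0,1/2]$, we get $\prod_{t<n}(1-y_t)^2\ge2^{-8}$. Also $w\ge\rho^2/2$, so $\chi_w(\theta_0)\ge1/2$. Unrolling (9) with this fixed $w$ gives

$$
\chi_w(\theta_n)\ge2^{-9}-\frac{4V_n}{r_n}\ge2^{-9}-\frac{8\epsilon}{\rho^3}\ge0 .
$$

This closes the induction. The bound on $|\theta_n|$ at $n=T$ is the claim. ∎

### B.4 General losses

*Proof of Theorem 5.* (a) Along a ride, $g'=\mathcal H\theta'=\lambda\theta'$. On a negative ride this gives

$$(|g|^2)'=2\lambda\,\mathcal L'\ge0.$$

If the run starts at a critical point, then $g'\ne0$ there, so $|g|$ becomes positive immediately.

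(b) Let $g\ne0$, let $e$ be a unit vector with alignment $\gamma=-\langle g,e\rangle/|g|$, and let $\lambda<0$. Expand $g(\theta+\alpha e)$ and take the inner product with $g/|g|$. This gives

$$
|g(\theta+\alpha e)|\ge|g(\theta)|+\alpha\Big(|\lambda|\gamma-|\mathcal He-\lambda e|-\tfrac12\beta\alpha\Big).\tag{10}
$$

Translation invariance makes $0$ an eigenvalue of $\mathcal H$ everywhere. So whenever the followed eigenvalue $\lambda$ is negative, $\Delta_t\le|\lambda|$, and (1) gives $\beta\alpha_t\le|\lambda|\gamma_t^2/16$. By Weyl's inequality, the followed eigenvalue is still negative after the step. Every step of the run therefore has negative curvature. By (10), each step increases $|g|$ by at least $\frac{31}{32}\alpha_t|\lambda|\gamma_t$.

(c) Put $\Phi(\theta)=\langle\theta,g(\theta)\rangle-\mathcal L(\theta)+\mathcal L(0)$. Along the run, $\Phi'=\lambda\langle\theta,\theta'\rangle\le0$, so $\Phi\le\Phi(\theta_0)$.

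For the squared loss, Euler's identity gives

$$\Phi=(D-\tfrac12)|f_\theta|^2-(D-1)\langle f_\theta,y\rangle .$$

Thus $\Phi(\theta_0)=o(1)$ and $|f_\theta|\le\frac{2D-2}{2D-1}|y|+o(1)$. It follows that $|f_\theta-y|\ge|y|/(2D-1)-o(1)$.

For cross-entropy, let $S$ be the mean entropy of the predictions. Euler's identity gives $\langle\theta,g\rangle=D(\mathcal L-S)$, so

$$\Phi=(D-1)\mathcal L-DS+\log C.$$

Again $\Phi(\theta_0)=o(1)$, and the claim follows from $\mathcal L\ge0$. ∎

### B.5 A loss on which the leaves miss the good minima

*Proof of Theorem 6.* Take $A=\operatorname{diag}(1,1-\delta,0)$ and write $(x_1,x_2)=\sqrt q\,(\cos\varphi,\sin\varphi)$. Let $\psi$ be smooth and non-decreasing, equal to $0$ for $q\le0.6$ and to $1$ for $q\ge0.7$. For small $\delta,\eta\ge0$, define

$$
\widetilde{\mathcal L}(\theta)=\tfrac14\|\theta\theta^\top-A\|_F^2+\psi(q)\,p(\varphi),\qquad p(\varphi)=-1-\cos2N\varphi-\eta\sin^2\varphi\le0 .
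$$

This loss is smooth and coercive, and has a strict saddle at the origin.

First take $\delta=\eta=0$. Gradient flow is

$$
\dot x_3=-rx_3,\qquad \dot q=2q\big(1-q-x_3^2-2\psi'(q)p(\varphi)\big),\qquad \dot\varphi=-\psi(q)p'(\varphi)/q .
$$

Since $r\ge x_3^2$, we have $x_3\to0$. The term $-2\psi'p$ is nonnegative and vanishes for $q\ge0.7$, so $q\to1$ whenever $q(0)>0$. Then $\varphi$ tends to the nearest multiple of $\pi/N$, unless it starts midway between two of them. These $2N$ limit points are nondegenerate minima, and each attracts a fraction $1/(2N)$ of the starting sphere.

In each basin, choose a compact subset of the sphere with probability at least $0.99/(2N)$. Nondegenerate minima persist under small changes of $(\delta,\eta)$, and they continue to attract these compact sets. This proves (a) for all sufficiently small parameters.

The minima $\pm v$ do not move. With $\delta=0$ and a small $\eta>0$, they have $p=-2$, while the other $2N-2$ minima have $p<-2$. Fix such an $\eta$, and then take $\delta\in(0,0.4)$ small enough to preserve the strict comparison.

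On $\{r<0.6\}$, the loss equals the factorization loss. By Theorem 1, continuous runs from a generic point of the sphere stay in $r\le1/2+1/16<0.6$. The two losses therefore have the same runs and the same leaves. By Theorem 3, every leaf has $x_2=0$ and $x_1\ne0$.

The loss is even in $x_2$, so gradient flow preserves the plane $x_2=0$. Within that plane the flow does not depend on $\delta$ or $\eta$. By the calculation above, it converges to $\operatorname{sign}(x_1)\,v$. This proves (b). ∎
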